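# Estimating the Cost of Transfer under Classification Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on synthetic minority examples pays a cost of transfer. Xia and Klusowski bounded this cost by unobservable divergences and asked how it might be estimated. We determine how well this can be done when the classes overlap, with no assumption on the generator or the covariate distribution. Given $n$ held-out observations, $n_1$ of them from the minority class, the cost in a $p$-parameter logistic model can be estimated within a constant factor down to the level $\sqrt p/n_1+p/n$, and no further. Learning the model has error $p/n_1$. Thus estimating the cost is as hard as learning when the data are balanced, while a large majority class makes it easier by a factor $\sqrt p$. This rate is an instance of a law for every function class: if the level $D/n_1$ is attainable with a known covariate distribution, then $D/n_1+D^2/n$ is attainable with an unknown one. Finally, when the class probability is linear in the covariates, we find the exact price of a better approximation factor. As the factor decreases to one, $\sqrt p$ jumps to $p^{2/3},p^{3/4},\dots$ at explicit Chebyshev thresholds.

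## 1 Introduction

When one class is rare, a common remedy is to generate more of it and train on the rebalanced data. Xia and Klusowski [XK26] view this as transfer from an imbalanced source to a balanced target. They bound the resulting error by an oracle term plus a *cost of transfer*, such as the total-variation or $\chi^2$ distance between the synthetic and true minority distributions. These distances are unknown in practice, and they can be large even when the classifier is excellent. Their paper therefore closes by asking for ways to estimate the cost.

The obvious approach is to fit a reference classifier on real data and compare the two. This only detects costs larger than the error of the reference. It fails when the generator is most useful, namely when it gives a better classifier than the real minority examples could.

We show that the cost can be estimated far below this level, and that imbalance is what makes this possible. Surplus majority examples do not improve the minimax rate of learning, but they improve the minimax rate of cost estimation by a polynomial factor.

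## 2 Background

### 2.1 Problem setting

Fix class probabilities $\pi_1\in(0,1/2]$ and $\pi_0=1-\pi_1$. For a source distribution $P$ of $(X,Y)$ with $Y\in\{0,1\}$, define
$$dQ=\frac{dP}{2\pi_Y},\qquad f^*(x)=Q(Y=1\mid X=x).$$
If $P(Y=1)=\pi_1$, then $Q$ is the balanced target of [XK26]. Otherwise $Q$ is a finite measure describing rebalancing with approximate class probabilities. Our upper bounds cover both cases, and our lower bounds use only the first.

Let $\hat f$ be a trained classifier, such as the output of rebalancing with an arbitrary generator. We treat it as fixed and observe an independent *audit sample* $(X_i,Y_i)_{i=1}^n$, i.i.d. from $P$. Write $n_1=\pi_1n$. We wish to estimate the realized cost
$$\Delta=\|\hat f-f^*\|_{Q_X}^2 .$$
This is the excess Brier risk, and its square root is the error bounded in Theorem 2 of [XK26]. It includes the oracle term. For a $p$-parameter model trained on about $n$ points, that term has order $p/n$, which is within the error of our estimators.

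We assume throughout that, for a constant $\Lambda>1$,
$$\frac{f^*}{1-f^*}\in[\Lambda^{-1},\Lambda]\ \text{ almost surely},\qquad \frac{\hat f}{1-\hat f}\in[\Lambda^{-1},\Lambda]\ \text{ everywhere}.\tag{1}$$
This is the bounded-loss condition of [XK26] for cross-entropy. Under (1), the excess cross-entropy is within constant factors of $\Delta$.

A class $\mathcal F$ defines the model of all $P$ satisfying (1) for which $f^*$ agrees almost surely with a member of $\mathcal F$. The marginal $P_X$ is unrestricted. An estimator $\widehat\Delta$ has *factor* $A\ge1$ and *resolution* $\varepsilon$ if, for every $P$ in the model,
$$\Pr\big(\Delta/A-\varepsilon\le\widehat\Delta\le A\Delta+\varepsilon\big)\ge 9/10 .$$
Let $\varepsilon_A(n)$ be the infimum of the resolutions attainable with factor $A$, in the worst case over $\hat f$. Let $\varepsilon^\circ_A(n)\le\varepsilon_A(n)$ be the same quantity for *informed* estimators, which may depend measurably on $P_X$.

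It is convenient to work on the source scale. Put
$$t(x)=\frac{P(Y=1\mid X=x)}{\pi_1},\qquad a(t)=1+(\pi_0-\pi_1)t .$$
Then $f^*=\pi_0t/a(t)$ and $dQ_X/dP_X=a(t)/(2\pi_0)$. Define the known function $s$ by $\hat f=\pi_0s/a(s)$, and set $h=t-s$. Substituting gives
$$\Delta=\mathbb E_P[\psi(X)],\qquad \psi=\frac{\pi_0\,h^2}{2\,a(s)^2\,a(t)} .\tag{2}$$
Condition (1) says that $t$ and $s$ take values in
$$I=\Big[\frac1{\pi_0\Lambda+\pi_1},\ \frac{\Lambda}{\pi_0+\pi_1\Lambda}\Big].$$

### 2.2 Learning and auditing

For logistic regression with $p$ parameters, the minimax rates compare as follows.

| Task | Balanced, $n=2n_1$ | Imbalanced, $n\ge\sqrt p\,n_1$ |
|---|---|---|
| Learning $f^*$ | $p/n_1$ | $p/n_1$ |
| Estimating $\Delta$ within a constant factor | $p/n_1$ | $\sqrt p/n_1$ |

The first row is the standard parametric rate. The second row follows from Corollary 1. Undersampling the majority class therefore costs only a constant in learning, but up to a factor $\sqrt p$ in auditing.

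### 2.3 Related work

Risk bounds for synthetic oversampling appear in [AKPS25, XK26, MZ26, MLZ26], and [CHH23] proves that undersampling is minimax optimal in a nonparametric learning problem. Ma and Zhang [MZ26] tune the synthetic sample size by validation, which compares classifiers without measuring their distance from $f^*$. The test in [HTA26] concerns the validity of synthetic points.

The closest work concerns estimating explained variance from too few observations to fit the model [Dic14, VG18, KV18]. We compare with Kong and Valiant [KV18] in Section 4.4. Square-root dependence on dimension is classical in testing [IS03]. Unequal sample sizes are known to help in testing closeness of discrete distributions [BV15]. Tolerant testing in sequence and density models is studied in [KMWB25].

Several of our tools are borrowed. Projection-kernel U-statistics are developed in [RLTV08] and are used to assess fitted models in [LMR20]. The pairing of polynomial approximation with moment matching comes from [LNS99, WY16]. Lower bounds with exponents $1-1/k$ go back to [RRSS09]. Our resampling lemma is in the spirit of Poisson approximation [LC60] and sample amplification [AGSV20].

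### 2.4 Our contributions

- **A law for arbitrary classes.** Theorem 1 bounds the price of not knowing $P_X$ by a term that decays with the total sample size. It applies to every function class and imbalance ratio.

- **The minimax rate for logistic regression.** Theorem 2 and Corollary 1 give an explicit estimator with the optimal resolution $\sqrt p/n_1+p/n$. No moment or eigenvalue condition is placed on the covariates.

- **Exact thresholds for the approximation factor.** For linear class probabilities, Theorem 3 determines the minimax resolution at every factor $A>1$ outside an explicit sequence of thresholds. Its lower bounds also hold for logistic regression.

### 2.5 Paper organization and notation

**Paper organization:** Section 3 treats arbitrary classes, and Section 4 treats logistic and linear models. Section 5 discusses what remains open. All proofs are in Section 6.

**Notation:** Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\Lambda$ and on whichever of $A,k,\eta$ appear in the statement. They never depend on $\pi_1$, $n$, $p$ or $P_X$. We write $s_i=s(X_i)$, and similarly $t_i,h_i,\psi_i$. The *residuals* are $\xi_i=Y_i/\pi_1-s_i$. The empirical cost is $\Delta_n=n^{-1}\sum_i\psi_i$. Unmarked norms are Euclidean or operator norms, $\circ$ is the entrywise product, and $[z^l]F$ is the coefficient of $z^l$ in $F$.

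## 3 Auditing an arbitrary class

### 3.1 Some intuition

**Comparing costs:** Validation estimates the difference of two costs $\Delta$ and $\Delta'$ with variance $O((\Delta+\Delta')/n_1)$. So generators are easy to rank. But the irreducible risk is unknown, and validation does not show whether the best one is any good.

**Making the marginal known:** The auditor always knows one covariate distribution, namely the empirical one. Its cost $\Delta_n$ is close to $\Delta$, so we could run an informed estimator on a sample from it. The obstacle is that a repeated covariate needs a fresh label, and we have only one.

Under imbalance, almost all the information lies in the minority labels, and two of them rarely fall on the same covariate. Lemma 1 exploits this. It simulates a sample containing about $m_1$ minority points with squared total-variation error of order $m_1^2\Delta/n$. The denominator is the total sample size.

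### 3.2 A general guarantee

Define the *audit complexity* of $\mathcal F$ by
$$D=\max\Big\{1,\ \max_{m\le n}\pi_1m\,\varepsilon_A^\circ(m)\Big\}.$$

**Theorem 1.** *Fix $A\ge1$ and $\eta\in(0,1)$. For every class $\mathcal F$, every $\pi_1\le1/2$ and every $n$,*
$$\varepsilon_{(1+\eta)A}(n)\le C\Big(\frac D{n_1}+\frac{D^2}{n}\Big).$$

The proof is in Section 6.1.

**Minority term:** If $m\,\varepsilon_A^\circ(m)$ is nondecreasing and $D>1$, then $D/n_1=\varepsilon_A^\circ(n)$. This is the best resolution of an informed estimator.

**Majority term:** The term $D^2/n$ is the whole price of an unknown covariate distribution. It no longer affects the rate once the imbalance ratio $n/n_1$ exceeds $D$.

**Sharpness:** Neither term can be improved in general. By Corollary 1, logistic regression has $D\asymp\sqrt p$ when $n_1\ge\sqrt p$, and it requires both terms.

## 4 Concrete instantiations

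We consider two models with covariates in $\mathbb R^p$.

- In the *logistic model*, $\operatorname{logit}f^*(x)=\langle\theta,x\rangle$.
- In the *linear model*, $P(Y=1\mid X=x)=\langle\theta,x\rangle$. This is the model fitted by the plug-in method of [XK26] with a series estimator or a fixed partition.

In both, $\theta$ and $P_X$ are arbitrary subject to (1).

### 4.1 Logistic regression

> **Algorithm 1 (quadratic audit).**
> *Inputs:* the audit sample, the classifier $\hat f$, and a feature map $\phi$ with values in $\mathbb R^p$.
>
> 1. Compute the weights $w_i=\big(\pi_0/(2a(s_i)^3)\big)^{1/2}$.
> 2. Let $H$ be the orthogonal projection onto the column space of the $n\times(p+1)$ matrix with rows $w_is_i(1-\pi_1s_i)\big(\phi(X_i),\operatorname{logit}\hat f(X_i)\big)$.
> 3. Return $\widehat\Delta=n^{-1}\sum_{i\ne j}H_{ij}w_iw_j\xi_i\xi_j$.

The guarantee allows misspecification. Put
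$$\delta=\|\operatorname{logit}f^*-\operatorname{logit}\hat f\|_{L^\infty(P_X)}\le2\log\Lambda,\qquad \gamma^2=\inf_\theta\mathbb E_P\big(\operatorname{logit}f^*(X)-\langle\theta,\phi(X)\rangle\big)^2 .$$
The algorithm uses neither quantity.

**Theorem 2.** *Fix $\eta\in(0,1)$. For every $P$ satisfying (1), with probability at least $9/10$, Algorithm 1 satisfies*
$$(1-\eta)e^{-3\delta}\Delta-\varepsilon\le\widehat\Delta\le(1+\eta)e^{\delta}\Delta+\varepsilon,\qquad \varepsilon=C\Big(\frac{\sqrt p}{n_1}+\frac pn+\gamma^2\Big).$$

**Corollary 1.** *In the logistic model, for every fixed $A\ge2\Lambda^6$ and all $p\ge C$,*
$$\varepsilon_A(n)\asymp\min\Big\{1,\frac{\sqrt p}{n_1}+\frac pn\Big\},\qquad \varepsilon_A^\circ(n)\asymp\min\Big\{1,\frac{\sqrt p}{n_1}\Big\}.$$

Both are proved in Section 6.3.

**Oracle term:** The floor $p/n$ is the parametric oracle rate of [XK26], the error of learning from $n$ balanced observations. So oracle-level accuracy can be certified, up to constants, for imbalance ratios as large as $\sqrt p$.

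**Nonparametric classes:** Suppose $\operatorname{logit}f^*$ lies in a fixed $\beta$-Hölder ball on $[0,1]^d$. Piecewise polynomial features give $\gamma^2=O(p^{-2\beta/d})$. Optimizing over $p$ yields resolution
$$O\big(n_1^{-4\beta/(4\beta+d)}+n^{-2\beta/(2\beta+d)}\big)$$
for every covariate distribution, with a constant that also depends on the ball.

### 4.2 Exact thresholds for the approximation factor

The factor in Theorem 2 is close to one when $\delta$ is small. In general a better factor needs more data, because the term $1/a(t)$ in (2) is not a polynomial unless the classes are balanced. Its range is measured by
$$\kappa=\frac{\max_Ia}{\min_Ia}=\frac{\pi_0\Lambda+\pi_1}{\pi_0+\pi_1\Lambda}\in[1,\Lambda].$$
Set $A_1=\infty$ and, for $k\ge2$,
$$A_k=A_k(\kappa)=\frac{1+\rho^{k-1}}{1-\rho^{k-1}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Lemma 2 gives a polynomial $q$ of degree at most $k-2$ with $1/A_k\le aq\le A_k$ on $I$.

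> **Algorithm 2 (audit of order $k$).**
> *Inputs:* the audit sample, the classifier $\hat f$, and an integer $k\ge2$.
>
> 1. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $(X_i,s_i)$. Put $G=\{i:H_{ii}\le\pi_1p^{1/k}\}$.
> 2. Define $\beta_{il}$ by $\dfrac{\pi_0\,y^2q(s_i+y)}{2a(s_i)^2}=\sum_{l=2}^k\beta_{il}\,y^l$.
> 3. Compute $U_{il}=l!\,[z^l]\prod_{j=1}^n(1+zH_{ij}\xi_j)$.
> 4. Return $\widehat\Delta=n^{-1}\sum_{i\in G}\sum_{l=2}^k\beta_{il}U_{il}$.

**Theorem 3.** *Fix $k\ge2$, $A\ge1$ and $\eta\in(0,1)$.*

*(a) In the linear model, if $A\ge(1+\eta)A_k$, then Algorithm 2 has factor $A$ and resolution*
$$C\Big(\frac{p^{1-1/k}}{n_1}+\frac pn\Big).$$

*(b) In both the linear and the logistic model, if $(1+\eta)A\le A_{k-1}$ and $p\ge C$, then*
$$\varepsilon_A(n)\ge c\min\Big\{1,\frac{p^{1-1/k}}{n_1}+\frac pn\Big\},\qquad \varepsilon^\circ_A(n)\ge c\min\Big\{1,\frac{p^{1-1/k}}{n_1}\Big\}.$$

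The proof is in Section 6.4.

**Phase transitions:** In the linear model the two parts match whenever $A$ lies strictly between consecutive thresholds. For example, let $\Lambda=9$, so that probabilities lie in $[0.1,0.9]$, and let $\pi_1\to0$.

| Factor $A$ | $(3,\infty)$ | $(5/3,\,3)$ | $(9/7,\,5/3)$ | $(17/15,\,9/7)$ |
|---|---|---|---|---|
| Minority term | $p^{1/2}/n_1$ | $p^{2/3}/n_1$ | $p^{3/4}/n_1$ | $p^{4/5}/n_1$ |

With enough majority data, every fixed relative accuracy is polynomially cheaper than learning. The majority term has order $p/n$ in every phase.

### 4.3 Practical takeaways

The audit sample should not be undersampled, even if the training sample is. In logistic regression, resolving a cost $\varepsilon$ takes order $\sqrt p/\varepsilon$ minority examples and order $p/\varepsilon$ examples in total. Learning to that accuracy from real data takes order $p/\varepsilon$ minority examples. A practitioner can therefore choose a generator by validation and then run Algorithm 1 on separate data. The result shows whether a much larger minority sample is worth collecting.

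### 4.4 Comparison with previous work

**Assumptions:** Kong and Valiant [KV18] estimate explained variance in linear regression from $O(\sqrt p)$ labels, given a fourth-moment condition and a known covariance. They note that unlabeled data can supply the covariance. Their classification results concern the misclassification error and assume Gaussian covariates and equally likely classes, and they list unequal classes as open. Our results concern squared error and allow any imbalance and any covariate distribution compatible with (1). We know of no earlier analogue of Theorem 1.

**Rates:** For an unknown, well-conditioned covariance, [KV18] uses polynomial approximation to obtain sample sizes of the form $p^{1-1/\log(1/\eta)}$ for error $\eta$. It also shows that $\Omega(p)$ samples are needed without conditions on the covariance, which is the precursor of our term $p/n$. Theorem 3 locates each change of exponent exactly and separates the roles of the two sample sizes. Here the polynomial arises from label shift, so the transitions persist when $P_X$ is known.

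## 5 Discussion

The cost of transfer can be measured at a much finer scale than the classifier can be learned, provided that the majority class is kept.

Two questions remain. For the logistic link we prove the lower bound in every phase, but a matching upper bound only for sufficiently large constant factors. We do not know whether every factor $A>1$ is polynomially cheaper than learning for arbitrary covariates. We have also treated $\Lambda$ as fixed. The majority class says little about regions it rarely visits, so the gain should diminish as the classes separate.

## 6 Proofs

Let $h_0=(\Lambda-1)/(\Lambda+1)$. Since $\pi_1\le1/2$,
$$[1-h_0,1+h_0]\subset I\subset[\Lambda^{-1},\Lambda],\qquad 1\le a(t)\le1+\Lambda,\qquad 1-\pi_1t\ge\frac1{1+\Lambda}\quad(t\in I).\tag{3}$$
Hence $|h|\le\Lambda$, $\psi\asymp h^2$ and $\Delta\le C$. Given the covariates, the residuals $\xi_i$ are independent, with means $h_i$ and variances at most $\Lambda/\pi_1$.

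Also $\operatorname{Var}\Delta_n\le C\Delta/n$. For any constant $\eta'>0$, Chebyshev's inequality therefore gives
$$|\Delta_n-\Delta|\le\eta'\Delta+C/n\quad\text{with probability at least }0.99.\tag{4}$$

### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $L\ge8$ and $m\ge1$ be integers, and take $Lm$ observations from $P$. Let $\bar P$ have their empirical covariate distribution and the same conditional label distribution as $P$. There is a randomized procedure, using only these observations, $\hat f$ and $\pi_1$, whose output given the covariates is within total-variation distance*
$$C\pi_1\sqrt{m\Delta_{Lm}/L}+2/m$$
*of $m$ i.i.d. draws from $\bar P$. Here $C$ depends only on $\Lambda$.*

The lemma is proved in Section 6.2.

**One block:** Almost surely, $\bar P$ belongs to the model and has cost $\Delta_{Lm}$. Its marginal is known. Apply to the output of Lemma 1 an informed estimator with factor $A$ and resolution $2D/(\pi_1m)$.

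Call $m\ge100$ *admissible* if $\pi_1^2m\Delta/L\le c_0$. We choose the constant $c_0$ so that, by Jensen's inequality, the expected error in Lemma 1 is then at most $0.12$. Combining this with (4), for admissible $m$ the block estimate satisfies
$$\Delta/A'-e_m\le\widehat\Delta\le A'\Delta+e_m,\qquad A'=A\sqrt{1+\eta},\quad e_m=\frac{C_1D}{\pi_1m},\tag{5}$$
with probability at least $3/4$. The constant $C_1$ does not depend on $L$.

**Choosing the block size:** Admissibility depends on the unknown $\Delta$, so we increase $m$ gradually. Choose $K$ with $(1-1/K)^{-1}=\sqrt{1+\eta}$. Put $L=\lceil C_2(1+\pi_1D)\rceil$, with $C_2\ge8$ fixed below. Let $m_j=100\cdot2^j$, and let $J\ge0$ be the largest integer with $320Lm_J\le n$. If there is none, the claimed resolution is at least a constant, and $\widehat\Delta=0$ suffices.

For $0\le j\le J$, let $\widehat\Delta_j$ be the median of $40(J-j+1)$ block estimates with $m=m_j$, all on disjoint data. This uses at most $320Lm_J$ observations. If $m_j$ is admissible, Hoeffding's inequality shows that $\widehat\Delta_j$ violates (5) with probability at most $e^{-5(J-j+1)}$. So with probability at least $0.99$, (5) holds at every admissible stage. We work on this event.

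Output the first $\widehat\Delta_j$ with $\widehat\Delta_j\ge Ke_{m_j}$, or $\widehat\Delta_J$ if there is none. We claim that every stage visited is admissible when $C_2$ is large. Stage $0$ is admissible because $\Delta\le C$. If stage $j$ is admissible and we do not stop, then $\Delta\le A'(K+1)e_{m_j}$, and so
$$\frac{\pi_1^2m_{j+1}\Delta}{L}\le\frac{2A'(K+1)C_1\pi_1D}{L}\le c_0 .$$

If the stopping condition is met, then $e_{m_j}\le\widehat\Delta_j/K$. By (5), $\widehat\Delta_j$ is then within a factor $(1+\eta)A$ of $\Delta$. Otherwise (5) holds with
$$e_{m_J}\le CDL/n_1\le C(D/n_1+D^2/n).\qquad\square$$

### 6.2 Proof of Lemma 1

Put $\lambda=2/L\le1/4$. Fix an observation, and write $g=\pi_1t_i$, $\hat g=\pi_1s_i$ and $b=g-\hat g$. Let $p_g$ be the law of independent counts
$$N_1\sim\operatorname{Poi}(\lambda g),\qquad N_0\sim\operatorname{Poi}(\lambda(1-g)).$$

Suppose we had such counts independently for all $i$. List $N_y$ copies of each $(X_i,y)$ in random order. This gives a $\operatorname{Poi}(2m)$ number of i.i.d. draws from $\bar P$, and that number is below $m$ with probability at most $2/m$. It therefore suffices to simulate $p_g$ from the single label $Y_i\sim\operatorname{Ber}(g)$.

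**Linearization:** All expectations below are under $p_{\hat g}$. Define
$$R=\frac{p_g}{p_{\hat g}},\qquad S=\frac{N_1}{\hat g}-\frac{N_0}{1-\hat g},\qquad \nu=\frac{\lambda b^2}{\hat g(1-\hat g)} .$$
Direct computation gives $\mathbb ES=0$, $\mathbb ER^2=e^\nu$ and $b\,\mathbb E[RS]=b^2\,\mathbb ES^2=\nu$. By (3), $\nu\le C\lambda|b|$. Hence
$$\mathbb E(R-1-bS)^2=e^\nu-1-\nu\le C\lambda^2b^2 .\tag{6}$$

**Clipping the score:** Let $S'$ be $S$ clipped to $[-1/(1-\hat g),\,1/\hat g]$. Then
$$|S-S'|\le\frac{(N_1-1)_+}{\hat g}+\frac{(N_0-1)_+}{1-\hat g}.$$
For $N\sim\operatorname{Poi}(\mu)$ we have $\mathbb E(N-1)_+^2\le\mathbb EN(N-1)=\mu^2$. So $\mathbb E(S-S')^2\le4\lambda^2$ and $|\mathbb ES'|\le2\lambda$.

The point $(N_1,N_0)=(0,0)$ has probability $e^{-\lambda}$. Change the value of $S'$ there from $0$ to $-e^\lambda\,\mathbb ES'$, which lies in $[-1,1]$. The resulting function $\tilde S$ stays in the clipping interval and satisfies
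$$\mathbb E\tilde S=0,\qquad \mathbb E(S-\tilde S)^2\le C\lambda^2 .\tag{7}$$

**Simulation:** For $y\in\{0,1\}$, it follows that $k_y=p_{\hat g}\,(1+(y-\hat g)\tilde S)$ is a probability mass function. It does not involve $g$. Draw the counts from $k_{Y_i}$. Their law is
$$\tilde p=gk_1+(1-g)k_0=p_{\hat g}\,(1+b\tilde S).$$
Since $p_{\hat g}=\hat gk_1+(1-\hat g)k_0$, (3) gives $\tilde p\ge c\,p_{\hat g}$. By (6) and (7),
$$\mathrm{KL}(p_g\,\|\,\tilde p)\le\chi^2(p_g\,\|\,\tilde p)\le C\,\mathbb E(R-1-b\tilde S)^2\le C\lambda^2\pi_1^2h_i^2 .$$
The sum over the $Lm$ observations is at most $C\pi_1^2m\Delta_{Lm}/L$. Pinsker's inequality completes the proof. $\square$

### 6.3 Proof of Theorem 2 and Corollary 1

**Comparison of scales:** The map from the logit to the source scale is $T(v)=e^v/(\pi_0+\pi_1e^v)$. It satisfies
$$T'=T(1-\pi_1T),\qquad |(\log T')'|\le1,\qquad |(\log a(T))'|\le1 .$$
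Let $u=\operatorname{logit}f^*-\operatorname{logit}\hat f$, and define vectors $x,y$ by
$$x_i=w_ih_i,\qquad y_i=w_is_i(1-\pi_1s_i)\,u(X_i).$$
By the mean value theorem, $x_i=r_iy_i$ with $r_i\in[e^{-\delta},e^\delta]$. Also $x_i^2=\psi_i\,a(t_i)/a(s_i)$, so
$$e^{-\delta}\Delta_n\le\|x\|^2/n\le e^\delta\Delta_n .\tag{8}$$

Summing the inequalities $(r_i-e^{-\delta})(e^\delta-r_i)y_i^2\ge0$ gives
$$2\cosh\delta\,\langle x,y\rangle\ge\|x\|^2+\|y\|^2\ge2\|x\|\|y\|.$$
Moreover, $\|Hx\|\|y\|\ge\langle x,y\rangle-\|x\|\|y-Hy\|$ and $\|x\|\le e^\delta\|y\|$. Therefore
$$\frac{\|x\|}{\cosh\delta}-e^\delta\|y-Hy\|\le\|Hx\|\le\|x\| .\tag{9}$$
By the definitions of $H$ and $\gamma$, we have $\mathbb E\|y-Hy\|^2\le Cn\gamma^2$.

**Mean and variance:** Condition on the covariates. Let $H^\circ$ be $H$ with its diagonal set to zero, so that $\|H^\circ\|\le1$ and $\|H^\circ\|_F^2\le p+1$. Write $w_i\xi_i=x_i+e_i$. Then
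$$n\widehat\Delta=\|Hx\|^2-\sum_iH_{ii}x_i^2+2\langle H^\circ x,e\rangle+\langle e,H^\circ e\rangle .$$
The diagonal sum is at most $Cp$. The last two terms are centered and uncorrelated, which gives
$$\operatorname{Var}(\widehat\Delta\mid X_1,\dots,X_n)\le C\big(\Delta_n/n_1+p/n_1^2\big).$$

Apply Chebyshev's inequality to $\widehat\Delta$ and Markov's inequality to $\|y-Hy\|^2$, each with failure probability $0.01$, and combine them with (4), (8) and (9). The cross terms $\sqrt{\Delta_n/n_1}$ and $\gamma\sqrt{\Delta_n}$ are at most $\eta'\Delta_n+C(1/n_1+\gamma^2)$ for any constant $\eta'>0$. Since $e^{-\delta}/\cosh^2\delta\ge e^{-3\delta}\ge\Lambda^{-6}$, Theorem 2 follows on taking $\eta'$ small. $\square$

**Proof of Corollary 1:** The lower bounds are Theorem 3(b) with $k=2$. The estimator $\widehat\Delta=0$ has constant resolution. The remaining upper bound on $\varepsilon_A$ is Theorem 2 with $\gamma=0$ and $\eta=1/2$.

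For $\varepsilon_A^\circ$, take $n\ge2$ and regard $x$ and $y$ as functions of the covariate. Let $\Pi$ be the projection in $L^2(P_X)$ onto the bounded elements of the span of the weighted features, and let $\mathcal K$ be its kernel. Its range contains $y$, and $\mathbb E\,\mathcal K(X_1,X_2)^2\le p+1$. The U-statistic
$$\frac1{n(n-1)}\sum_{i\ne j}\mathcal K(X_i,X_j)\,w_iw_j\xi_i\xi_j$$
has mean $\|\Pi x\|_{P_X}^2$, which lies in $[e^{-3\delta}\Delta,e^\delta\Delta]$ by the argument for (8) and (9). Since $\mathbb E[\xi_i^2\mid X_i]\le C/\pi_1$, its variance is at most $C(\Delta/n_1+p/n_1^2)$. Chebyshev's inequality gives resolution $C\sqrt p/n_1$. $\square$

### 6.4 Proof of Theorem 3

We use three lemmas, proved in Section 6.5.

**Lemma 2.** *Let $J\subset I$ be a closed interval, let $\kappa_J=\max_Ja/\min_Ja$, and put $B=A_k(\kappa_J)$ with $k\ge2$. There is a polynomial $q$ of degree at most $k-2$ with $1/B\le aq\le B$ on $J$. If $\kappa_J>1$, then $aq$ equals $B$ and $1/B$ alternately at the $k$ Chebyshev extreme points of $J$.*

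**Lemma 3.** *In the linear model, let $2\le l\le k$ and $S=\sum_{i\in G}\beta_iU_{il}$, where the $\beta_i\in[-1,1]$ depend only on the covariates. Given the covariates,*
$$\Big|\mathbb ES-\sum_{i\in G}\beta_ih_i^l\Big|\le Cp,\qquad \operatorname{Var}S\le Cp^{1-2/k}\Big(\frac{\sum_ih_i^2}{\pi_1}+\frac p{\pi_1^2}\Big).$$

For the lower bounds we take $\hat f\equiv1/2$, so $s\equiv1$. The pointwise cost is then $\Psi(h)=h^2/(8\pi_0\,a(1+h))$.

**Lemma 4.** *If $(1+\eta)A\le A_{k-1}$, there are probability measures $\mu_0,\mu_1$ on $I-1$ with mean zero and equal moments up to order $k-1$, such that*
$$\mu_0(\{0\})\ge\tfrac12,\qquad \int\Psi\,d\mu_1-A^2\int\Psi\,d\mu_0\ge c .$$

#### Upper bound

The polynomial $q$ is bounded by $A_k\le\sqrt\Lambda$ on $I$, which has length at least $2h_0$. Hence $|\beta_{il}|\le C$. By (2),
$$\sum_l\beta_{il}h_i^l=\psi_i\,a(t_i)q(t_i)\in[\psi_i/A_k,\ A_k\psi_i].$$
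Put $r=p^{1-1/k}/n_1$. Since $\operatorname{tr}H\le p+1$, the indices outside $G$ form a fraction at most $2r$ of the sample. They contribute at most $Cr$ to $\Delta_n$.

By Lemma 3, the conditional mean of $\widehat\Delta$ is within $C(r+p/n)$ of $[\Delta_n/A_k,\,A_k\Delta_n]$. Its conditional standard deviation is at most
$$C\big(\sqrt{r\Delta_n}+r\big)\le\eta'\Delta_n+C'r$$
for any constant $\eta'>0$. Chebyshev's inequality and (4) prove part (a).

#### Lower bound: the minority term

Let $M=p-1$ and $\omega=c_1\min\{1,M^{1-1/k}/n_1\}$, where $c_1\le1/2$ is a small constant. Let $P_X$ put mass $\omega/M$ on each of the first $M$ basis vectors and mass $1-\omega$ on the last. This marginal is fixed, so the argument applies to informed estimators. On this support, both models contain every function $t$ with values in $I$.

Under hypothesis $j\in\{0,1\}$, draw the values of $h$ on the first $M$ cells independently from $\mu_j$, and let $\bar h$ be their average. If $|\bar h|\le h_0$, set $h=-\omega\bar h/(1-\omega)$ on the last cell, which makes $P(Y=1)=\pi_1$. Otherwise set $h=0$ there.

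**Separation:** Fix a small constant $\zeta>0$. For $p\ge C$, Chebyshev's inequality shows that, with probability at least $0.95$,
$$|\bar h|\le h_0,\qquad \Big|\Delta/\omega-\int\Psi\,d\mu_j\Big|\le\zeta .$$
Suppose an estimator has factor $A$ and resolution $c'\omega$. By Lemma 4, if $\zeta$ and $c'$ are small, thresholding it distinguishes the hypotheses with both errors at most $0.15$. The two laws of the sample must then be at total-variation distance at least $0.7$. We show that they are closer.

**The last cell:** Replacing $h$ by zero on the last cell changes the law of the sample by an expected KL divergence of at most
$$Cn_1\omega^2\,\mathbb E\bar h^2\le Cn_1\omega/M\le Cc_1 .$$

**The other cells:** After this replacement, the cells are independent given the covariates. Consider a cell with $N$ observations. Its likelihood ratio with respect to i.i.d. $\operatorname{Ber}(\pi_1)$ labels is $R_h=\prod_i\big(1+h(Y_i-\pi_1)/\pi_0\big)$. Under that reference law,
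$$\mathbb E[R_hR_{h'}]=(1+\pi_1hh'/\pi_0)^N .$$
We have $\int R_h\,d\mu_0\ge1/2$, and the moments agree below order $k$. So the $\chi^2$-divergence between the two mixtures in this cell is at most
$$2\sum_{l\ge k}\binom Nl(2\pi_1)^l\Big(\int h^l\,d(\mu_1-\mu_0)\Big)^2\le8\sum_{l\ge k}\binom Nl(2\Lambda^2\pi_1)^l .$$
Since $\mathbb E\binom Nl\le(n\omega/M)^l/l!$, its expectation is at most $C(n_1\omega/M)^k\le Cc_1/M$. Summing over cells bounds the KL divergence by $Cc_1$.

By Pinsker's inequality and the triangle inequality, the original laws are within total variation $C\sqrt{c_1}$. This is below $0.7$ for small $c_1$. Hence $\varepsilon_A(n)\ge\varepsilon_A^\circ(n)\ge c'\omega$.

#### Lower bound: the majority term

Now let $\omega=\min\{1,(p-2)/(4n)\}$, and draw a hidden vector $u\sim N(0,I_{p-2})$. For $\tau>0$, define $P$ as follows.

- With probability $1-\omega$, set $X=(1,0,0)$ and $t=1$.
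- With probability $\omega$, draw $Z\sim N(0,I_{p-2})$ and a uniform sign $\sigma$, and set
$$X=\big(1,\ Z,\ \langle u,Z\rangle+\tau\ell(\sigma)\big),\qquad t=1+h_0\sigma .$$

In the linear model, take $\ell(\sigma)=\pi_1h_0\sigma$ and $\theta=(\pi_1,-u/\tau,1/\tau)$. In the logistic model, take $\ell(\sigma)=T^{-1}(1+h_0\sigma)$ and $\theta=(0,-u/\tau,1/\tau)$. In each case $P$ lies in the model, $P(Y=1)=\pi_1$, and $\Delta\ge c\omega$.

Running the same sampling scheme with $\tau=0$ removes $\sigma$ from the covariates. The labels are then $\operatorname{Ber}(\pi_1)$ and independent of $X$. This distribution also lies in the model, and it has $\Delta=0$.

With probability at least $3/4$, at most $p-2$ observations are of the second type. On this event, the matrix $\mathbf Z$ of their vectors $Z$ has full row rank almost surely. Given $\mathbf Z$, the signs and the labels, their last coordinates have the nondegenerate law $N(\tau\boldsymbol\ell,\mathbf Z\mathbf Z^\top)$, where $\boldsymbol\ell$ lists the values $\ell(\sigma)$. As $\tau\to0$, this converges in total variation to $N(0,\mathbf Z\mathbf Z^\top)$.

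By dominated convergence, the two laws of the sample, averaged over $u$, are within total variation $1/2$ for small $\tau$. An estimator with factor $A$ and resolution below $c\omega/(2A)$ would distinguish them with both errors at most $0.1$, which is impossible. Thus $\varepsilon_A(n)\gtrsim\min\{1,p/n\}$. Taking the larger of the two lower bounds proves part (b). $\square$

### 6.5 Proof of auxiliary lemmas for Theorem 3

#### Proof of Lemma 2

If $\kappa_J=1$, take $q$ to be the constant $1/a$. Otherwise let $[a_-,a_+]=a(J)$, let $\mathsf T$ be the Chebyshev polynomial of degree $k-1$, and put
$$e=1\Big/\mathsf T\Big(\frac{\kappa_J+1}{\kappa_J-1}\Big),\qquad q=\frac{1-e\,\mathsf T\big(\frac{a_++a_--2a}{a_+-a_-}\big)}{a\sqrt{1-e^2}} .$$
The numerator vanishes at $a=0$, so $q$ is a polynomial of degree at most $k-2$. The product $aq$ equioscillates between the values $\big((1+e)/(1-e)\big)^{\pm1/2}$.

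With $\rho$ computed from $\kappa_J$, we have $(\kappa_J+1)/(\kappa_J-1)=(\rho+\rho^{-1})/2$. Hence $e=2/(\rho^{k-1}+\rho^{1-k})$, and the two values are $B^{\pm1}$. $\square$

#### Proof of Lemma 3

We use Schur's inequality [HJ91, Chapter 5]: if $M$ and $M'$ are positive semidefinite, then so is $M\circ M'$, and $\|M\circ M'\|\le\|M'\|\max_iM_{ii}$.

Write $h$ for the vector $(h_i)$, and put $\lambda=\pi_1p^{1/k}$. In the linear model $Hh=h$. Throughout, $z$ is complex with $|z|\le1/(2\Lambda)$, so that $|zH_{ij}h_j|\le1/2$.

**Mean:** Define
$$E_i(z)=\prod_j(1+zH_{ij}h_j),\qquad \zeta_i=\sum_jH_{ij}^2h_j^2\le\Lambda^2 .$$
Then $\sum_i\zeta_i=\sum_jH_{jj}h_j^2\le\min\{\|h\|^2,Cp\}$. We have $\sum_jH_{ij}h_j=h_i$, and $|\log(1+v)-v|\le|v|^2$ for $|v|\le1/2$. Therefore
$$|E_i(z)-e^{zh_i}|\le C\zeta_i,\qquad \sum_i|E_i(z)-1|^2\le C\|h\|^2 .\tag{10}$$
Since $\mathbb EU_{il}=l!\,[z^l]E_i$, Cauchy's estimate gives $|\mathbb EU_{il}-h_i^l|\le C\zeta_i$. Summing over $i$ proves the first claim.

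**Orthogonal expansion:** Put $e_j=\xi_j-h_j$ and $B_{ij}(z)=H_{ij}/(1+zH_{ij}h_j)$. Then
$$\prod_j(1+zH_{ij}\xi_j)=E_i(z)\prod_j\big(1+zB_{ij}(z)e_j\big).$$
So $S=\sum_JC_J\prod_{j\in J}e_j$, where $J$ ranges over subsets of $\{1,\dots,n\}$ of size at most $l$, and
$$C_J=l!\,[z^{l-|J|}](F_J+\tilde F_J),\qquad F_J=\sum_{i\in G}\beta_i(E_i-1)\prod_{j\in J}B_{ij},\qquad \tilde F_J=\sum_{i\in G}\beta_i\prod_{j\in J}B_{ij}.$$
By orthogonality,
$$\operatorname{Var}S\le\sum_{m=1}^l(\Lambda/\pi_1)^m\sum_{|J|=m}C_J^2 .\tag{11}$$
By Parseval's identity on the circle $|z|=1/(2\Lambda)$, it suffices to bound $\sum_{|J|=m}|F_J|^2$ and $\sum_{|J|=m}|\tilde F_J|^2$ on that circle.

**Bounding the coefficients:** We have $|B_{ij}|\le2|H_{ij}|$ and
$$B=\sum_{d\ge1}H^{\circ d}\operatorname{diag}(-zh)^{d-1}.$$
Schur's inequality gives $\|H^{\circ d}\|\le1$, so $\|B\|\le2$. Let $M$ be the restriction of $BB^*$ to $G\times G$. Then $\|M\|\le4$ and $M_{ii}\le4H_{ii}\le4\lambda$. It follows that $|M_{ii'}|\le4\lambda$ and $\|M\|_F^2\le4\operatorname{tr}M\le Cp$.

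For any vector $\alpha$, enlarging the sum to all ordered $m$-tuples gives
$$\sum_{|J|=m}\Big|\sum_{i\in G}\alpha_i\prod_{j\in J}B_{ij}\Big|^2\le\sum_{i,i'\in G}\alpha_i\overline{\alpha_{i'}}\,M_{ii'}^m .$$
The right side is at most $C\lambda^{m-1}\|\alpha\|^2$ by Schur's inequality. For $m\ge2$, it is also at most $C\lambda^{m-2}p\,\|\alpha\|_\infty^2$. This bounds the contributions to $\sum_{|J|=m}C_J^2$ as follows.

- Since $F_J(0)=0$, the terms $F_J$ contribute only for $m\le l-1$. By (10), they contribute at most $C\lambda^{m-1}\|h\|^2$.
- For $m\ge2$, the terms $\tilde F_J$ contribute at most $C\lambda^{m-2}p$.
- For $m=1$, we extract a coefficient of order $l-1\ge1$, so we may subtract $\tilde F_{\{j\}}(0)$. Since $|B_{ij}-H_{ij}|\le H_{ij}^2|h_j|$, the difference is at most $|h_j|$ in modulus. These terms contribute at most $C\|h\|^2$.

Substituting in (11) and using $\lambda/\pi_1=p^{1/k}\ge1$ and $l\le k$ proves the second claim. $\square$

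#### Proof of Lemma 4

For $k=2$, let $\mu_0$ be the point mass at zero and $\mu_1$ be uniform on $\{\pm h_0\}$. Now let $k\ge3$.

**Choosing nodes:** Consider intervals $J\subset I$ of length $(1-\alpha)|I|$. By (3), $|\kappa_J-\kappa|\le C\alpha$. The function $A_{k-1}(\cdot)$ is uniformly continuous on $[1,\Lambda]$. So for a small constant $\alpha$, every such $J$ satisfies
$$B:=A_{k-1}(\kappa_J)\ge(1+\eta/2)A .$$
The interval $J$ can slide through a distance $\alpha|I|$. We can therefore place it so that its $k-1$ Chebyshev extreme points $t_1<\dots<t_{k-1}$ all lie at distance at least $\alpha|I|/(4k)$ from $1$.

The weights $\prod_{j\ne i}(t_i-t_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k-3$. Normalize their positive and negative parts to probability measures $\nu_0,\nu_1$ in the variable $h=t-1$. These measures have equal moments up to order $k-3$.

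Take $q$ from Lemma 2 with $k-1$ in place of $k$. Label the measures so that $aq=B$ on the support of $\nu_0$ and $aq=1/B$ on that of $\nu_1$. Since $\int q\,d\nu_0=\int q\,d\nu_1$, we get $\int a^{-1}d\nu_1=B^2\int a^{-1}d\nu_0$. Hence
$$\int a^{-1}d\nu_1-A^2\int a^{-1}d\nu_0\ge\frac{\eta}{1+\Lambda}.\tag{12}$$

**Correcting the mean:** The measures $h^{-2}\nu_j$ have equal moments of orders $2,\dots,k-1$. Their first moments $b_j=\int h^{-1}d\nu_j$ satisfy $b:=\max_j|b_j|\le C$.

Choose $v_1,\dots,v_{k-1}$ solving the Vandermonde system $\sum_iv_i\,i^l=\mathbf 1\{l=1\}$ for $1\le l\le k-1$. For $0<y\le h_0/k$, let $\sigma$ be the signed measure with mass $v_i/y$ at the point $iy$. It has first moment $1$ and vanishing moments of orders $2,\dots,k-1$. Also $\int h^2\,d|\sigma|\le Cy$.

Let $\sigma^*$ be the sum of $|\sigma|$ and its reflection about zero, and set
$$\tilde\mu_j=h^{-2}\nu_j-b_j\sigma+b\,\sigma^* .$$
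These are nonnegative measures on $I-1$, with first moment zero and equal moments of orders $2,\dots,k-1$. The last two terms change $\int\Psi\,d\tilde\mu_j$ by at most $Cy$. By (12), a small constant $y$ therefore gives
$$\int\Psi\,d\tilde\mu_1-A^2\int\Psi\,d\tilde\mu_0\ge c .$$
Both total masses are at most a constant $C_3$. Divide both measures by $2C_3$ and put the remaining mass at zero to obtain $\mu_0$ and $\mu_1$. $\square$
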